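# HOW MANY OPPONENTS MUST A COMPETING NETWORK WATCH? MINIMAX LIMITS FOR STRONGLY CONVEX–CONCAVE GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Competing diffusion (CD) is stable when two networks are joined by one pair of nodes, provided that both follow the protocol [1]. We determine how far this sparsity can be retained against an opposing team that plays freely. We consider strongly convex–strongly concave zero-sum games with coupling ratio $\kappa$ and payoffs averaged over pairs of agents. A team has access only to its own gradients and to the actions of $N$ out of $K$ equally weighted opponents. Let $\theta=\kappa^2/(1+\kappa^2)$. We prove that the value of the game can be secured in the long run if and only if $N\ge\theta K$, whether the links are public or secret. Below this threshold, we find the exact minimax loss for public links. For secret links and a known horizon, we find the long-run loss per iteration within a factor $4(N+1)$, using hard games whose dimension is logarithmic in the horizon. For large teams, this loss decays as $\theta^N$, up to that factor. Under smoothness and noise conditions, a stochastic diffusion strategy attains the upper bounds up to $O(\mu)$ per iteration and an arbitrarily small increase of $\theta$.

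***Index Terms*—** Network competition, competing diffusion, minimax lower bounds, cross-team connectivity, deception

## 1. INTRODUCTION

A network that competes with another usually observes only a few of its members and treats them as representative of the rest. This is justified when the opponents seek consensus. A strategic team, however, can sacrifice the observed agents as decoys while its other agents exploit the response that the decoys induce.

This work studies the cost of that possibility. Shashkov, Pavan, Cai, and Sayed [1] analyze the CD algorithm of [2] and obtain a mean-square deviation (MSD) of order $\mu$, the step-size, even when a single pair of nodes connects the teams. We ask how many links *any* algorithm needs in order to guarantee the equilibrium payoff when only one team follows it.

Two difficulties arise. First, decoys are costly to their own team, so a sharp answer must balance this cost against the gain from deception over a class of nonlinear games. Second, hiding the links gives only temporary protection, because acting on an observation reveals where it came from.

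The closest results concern two-network zero-sum games. The works [3, 4] give every agent an opposing neighbor, and the regret in [4] is measured against the estimates that an agent receives, rather than the actions of all opponents. The work [5] proves $O(\mu)$ error over weak cross-team graphs when both teams comply. For compliant teams in a quadratic game, [6] characterizes the bias caused by observing unrepresentative agents. False messages and deceptive probing are studied in [7] and [8], respectively; in our setting every observation is truthful. To our knowledge, no earlier work determines the number of opponents that must be observed.

Several of our tools have precedents. The duality gap is a classical potential for best-response dynamics [9], and weighted online play is used to obtain fast rates in [10]. Releasing one random link at a time follows the idea of sketch switching [11]. The conflict between using and hiding information goes back to [12].

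Our contributions are as follows. Theorem 1 gives the exact minimax loss with $N\le\theta K$ public links. Theorem 2 shows that secrecy leaves the threshold $\theta K$ unchanged but makes the loss below it exponentially small in $N$. Theorem 3 carries the upper bounds over to heterogeneous networks with gradient noise.

## 2. PROBLEM STATEMENT AND STAGED INFERENCE ALGORITHM

Team 1 has $K_1$ agents with positive weights $p_k$ summing to one, and it minimizes $J(x,y)$ over $x\in\mathbb R^{M_1}$. Team 2 has $K$ equally weighted agents and maximizes $J$ over $y\in\mathbb R^{M_2}$. Let $(x^\star,y^\star)$ be the saddle point and $J^\star$ its value. At iteration $i$, the agents simultaneously choose actions $x_{k,i}$ and $y_{\ell,i}$. The excess loss of Team 1 is

$$R_T=\sum_{i=1}^T\Big[\sum_{k=1}^{K_1}\frac{p_k}{K}\sum_{\ell=1}^K J(x_{k,i},y_{\ell,i})-J^\star\Big].\tag{1}$$

Each team is thus represented by a random member. When the teams are in consensus, (1) scores the zero-sum case of the objective in [1].

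As in CD, Team 1 learns about $J$ only through $\nabla_xJ$. It receives neither payoffs nor $\nabla_yJ$. Some such restriction is necessary, since a team that also has $\nabla_yJ$, as in the zero-sum algorithm of [5], can compute $x^\star$ alone. Otherwise, Team 1 is unrestricted. It knows $T$ and the constants in Assumption 1, may randomize, may communicate freely within the team, and may evaluate $\nabla_xJ$ exactly at any number of points. After each iteration, it sees the actions of the opponents that it watches.

Team 2 knows $J$, the algorithm of Team 1, and all past actions. To ensure integrability, we take its actions to be bounded by an arbitrary constant, which appears in none of the results. We distinguish two kinds of links.

- **Public links.** Team 1 watches a fixed set $S$ of $N\ge1$ agents, known to Team 2.
- **Secret links.** Team 1 privately chooses whom to watch, possibly at random and adaptively, subject to watching at most $N$ distinct agents in total.

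Let $V_T^{\rm pub}(N)$ and $V_T^{\rm sec}(N)$ denote the corresponding values of $\inf\sup\mathbb ER_T$. The infimum is over algorithms for Team 1. The supremum is over strategies for Team 2 and games, of any dimension, that satisfy Assumption 1.

### 2.1. Revisiting Cross-Team Inference

In CD, agents respond to an inferred strategy $y'$, which is updated by averaging it with observed actions. We keep this structure and change the weights. Define

$$b(y)=\arg\min_xJ(x,y),\qquad \Psi(y)=J^\star-J(b(y),y).\tag{2}$$

The algorithm has parameters $\alpha\in(0,1)$ and $d\in(0,K)$, where $d$ need not be an integer. Each opponent defines a *proposal*

$$z_{\ell,i}=\alpha y'_i+(1-\alpha)y_{\ell,i},\tag{3}$$

although only the proposals of watched agents are computed. When $N<d$, set

$$r_j=\frac{d-j}{K-j+1},\qquad \rho_N(d)=\prod_{j=1}^Nr_j.\tag{4}$$

Note that $0<r_j\le d/K$. With secret links, time is divided into consecutive stages $j=0,\dots,N$. Their lengths are defined backward by $T_N=T$ and $T_{j-1}=\lceil r_jT_j\rceil$, and play stops at iteration $T$.

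---

**Algorithm 1** Staged inference.

---

**initialize** $y'_1=a_0=0$. For secret links ($N<d$), draw $\ell_1,\dots,\ell_N$ uniformly without replacement and watch these agents.

**for** $i=1,\dots,T$: all agents play $b(y'_i)$, and then update as follows.

*(public links)*

$$y'_{i+1}=\frac1{\max\{d,N\}}\sum_{\ell\in S}z_{\ell,i}.\tag{5}$$

*(secret links, $i$ in stage $j$)*

$$y'_{i+1}=\frac1d\sum_{m=1}^jz_{\ell_m,i}+\Big(1-\frac jd\Big)a_j.\tag{6}$$

At the end of stage $j<N$, let $a_{j+1}$ be the average of $z_{\ell_{j+1},i}$ over that stage.

---

Thus, agent $\ell_{j+1}$ is observed during stage $j$ but does not influence play until that stage has ended. From then on, it is treated as a public link.

## 3. THEORETICAL ANALYSIS

We first establish two lemmas that yield all the upper bounds. We then treat public links, secret links, and stochastic diffusion in turn.

**Assumption 1 (Game class).** The function $J$ is continuously differentiable, $\nu_1$-strongly convex in $x$, and $\nu_2$-strongly concave in $y$. For some $\delta,\Delta>0$ and all $x,y,y'$,

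$$\|\nabla_xJ(x,y)-\nabla_xJ(x,y')\|\le\delta\|y-y'\|,\qquad\Psi(0)\le\Delta.\qquad\square$$

We write

$$\kappa^2=\frac{\delta^2}{\nu_1\nu_2},\qquad\theta=\frac{\kappa^2}{1+\kappa^2}.\tag{7}$$

The saddle point exists and is unique, and $b$ is $(\delta/\nu_1)$-Lipschitz. The function $\Psi$ is a supremum of convex functions, so it is convex. It also satisfies

$$\Psi(y)\ge J^\star-J(x^\star,y)\ge\tfrac{\nu_2}2\|y-y^\star\|^2.\tag{8}$$

**Lemma 1 (Cost of one proposal).** *Let Assumption 1 hold, let $\alpha\in[\theta,1)$, and set $z=\alpha y'+(1-\alpha)y$. Then*

$$J(b(y'),y)-J^\star\le\frac{\alpha}{1-\alpha}\Big[\Psi(y')-\frac{\Psi(z)}\alpha\Big]-\gamma\|y-y'\|^2,\tag{9}$$

*where $\gamma=\frac{\nu_2}2(1+\kappa^2)(\alpha-\theta)\ge0$.*

*Proof.* Let $g(x)=\alpha J(x,y')+(1-\alpha)J(x,y)$. Strong concavity gives

$$J(x,z)\ge g(x)+\tfrac{\nu_2}2\alpha(1-\alpha)\|y-y'\|^2.$$

The function $g$ is $\nu_1$-strongly convex. Since $\nabla_xJ(b(y'),y')=0$, its gradient at $b(y')$ has norm at most $(1-\alpha)\delta\|y-y'\|$. Hence

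$$\min_xg(x)\ge g(b(y'))-\tfrac{\nu_2}2\kappa^2(1-\alpha)^2\|y-y'\|^2.$$

Minimize the first inequality over $x$ and subtract $J^\star$. Since $\alpha-(1-\alpha)\kappa^2=(1+\kappa^2)(\alpha-\theta)$, we get

$$-\Psi(z)\ge-\alpha\Psi(y')+(1-\alpha)\big[J(b(y'),y)-J^\star+\gamma\|y-y'\|^2\big],$$

which is (9). □

**Lemma 2 (Accumulated cost).** *Let Assumption 1 hold. Suppose that the proposals at iteration $i$ are arbitrary bounded functions of $y'_1,\dots,y'_i$ and of randomness $\omega$ that is independent of the link draws. Define*

$$Q_T=\sum_{i=1}^T\Big[\Psi(y'_i)-\frac1d\sum_{\ell=1}^K\Psi(z_{\ell,i})\Big].$$

*Under (5) and (6), respectively,*

$$Q_T\le\Delta\big[1+(T-1)(1-N/d)_+\big],\tag{10a}$$

$$\mathbb EQ_T\le\Delta\Big[1+\rho_N(d)T+\frac K{K-d}\Big].\tag{10b}$$

*Proof.* Under (5), convexity and nonnegativity of $\Psi$ give

$$\Psi(y'_{i+1})\le\frac1d\sum_{\ell=1}^K\Psi(z_{\ell,i})+(1-N/d)_+\Psi(0).$$

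Use this for $i<T$, and bound the last summand of $Q_T$ by $\Psi(y'_T)$. The sum telescopes to (10a).

Under (6), convexity bounds the summand for an iteration $i$ in stage $j$ by

$$\Psi(y'_i)-\Psi(y'_{i+1})+\frac1d\Big[(d-j)\Psi(a_j)-\sum_{\ell\notin\{\ell_1,\dots,\ell_j\}}\Psi(z_{\ell,i})\Big].\tag{11}$$

By induction, all proposals through the end of stage $j$ are determined by $\omega,\ell_1,\dots,\ell_j$. Given these variables, $\ell_{j+1}$ is uniform on the remaining $K-j$ agents. If stage $j<N$ is completed, Jensen's inequality and $T_j\ge r_{j+1}T_{j+1}$ therefore give

$$\mathbb E\sum_{i\in\text{stage }j}\ \sum_{\ell\notin\{\ell_1,\dots,\ell_j\}}\Psi(z_{\ell,i})\ \ge\ (K-j)T_j\,\mathbb E\Psi(a_{j+1})\ \ge\ (d-j-1)T_{j+1}\,\mathbb E\Psi(a_{j+1}).$$

In expectation, the negative bracketed terms of (11) in each completed stage thus cancel the positive ones in the next stage. Hence $\mathbb EQ_T\le(1+T_0)\Delta$. Finally, unrolling the stage lengths gives $T_0\le\rho_N(d)T+\sum_{j\ge0}(d/K)^j$. □

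With $\alpha=\theta$ and $d=\theta K$, averaging (9) over the opponents shows that Algorithm 1 satisfies

$$R_T\le\kappa^2Q_T.\tag{12}$$

**Theorem 1 (Public links).** *Under Assumption 1, for every $T\ge1$ and $N\le\theta K$,*

$$V_T^{\rm pub}(N)=\kappa^2\Delta\Big[1+(T-1)\Big(1-\frac N{\theta K}\Big)\Big].\tag{13}$$

*The lower bound holds already for scalar quadratic games. For $N\ge\theta K$,*

$$0\le V_T^{\rm sec}(N)\le V_T^{\rm pub}(N)\le\kappa^2\Delta.$$

*Proof.* The upper bounds follow from (10a) and (12). Both values are nonnegative because Team 2 can always play $y^\star$.

For the lower bound, rescale $x$ and $y$ so that $\nu_1=\nu_2=1$ and $\delta=\kappa$. For a vector $v$ with $(1+\kappa^2)\|v\|^2=2\Delta$, consider

$$J_v(x,y)=\tfrac12\|x\|^2-\kappa x^{\mathsf T}y-\tfrac12\|y\|^2+(1+\kappa^2)v^{\mathsf T}y.\tag{14}$$

Here $(x^\star,y^\star)=(\kappa v,v)$, $J^\star=\Delta$, and $\Psi(y)=\frac{1+\kappa^2}2\|y-v\|^2$, so Assumption 1 holds. The gradient $\nabla_xJ_v=x-\kappa y$ does not depend on $v$.

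In an *ambush* with $D$ decoys, $D$ agents play $0$ and the others play $(1+\kappa^2)v$. Let $\bar x_i=\sum_kp_kx_{k,i}$. By substitution and convexity in $x$, the excess loss at such an iteration is at least $f_v(\bar x_i)$, where

$$f_v(x)=G+\tfrac12\|x\|^2-w^{\mathsf T}x,\qquad G=\kappa^2\Delta\Big(1-\frac D{\theta K}\Big),\tag{15}$$

and $w=(1-D/K)\kappa(1+\kappa^2)v$. We record that

$$\tfrac12\|w\|^2\le C_0:=\kappa^2(1+\kappa^2)\Delta,\qquad f_v\ge G-C_0,\qquad f_v+f_{-v}\ge2G.\tag{16}$$

Take $v$ scalar. For $i<T$, let Team 2 play an ambush whose decoys are the $N$ watched agents. At $i=T$, let it play an ambush with no decoys. Every observation that Team 1 can use is zero, so its actions have the same law under $J_v$ and $J_{-v}$. By (16), the average of the two expected losses is at least the right-hand side of (13). □

**Theorem 2 (Secret links).** *Let Assumption 1 hold, let $1\le N<\theta K$, and set*

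$$\rho=\rho_N(\theta K)=\binom{\theta K-1}{N}\Big/\binom KN .$$

**(i)** *For every $T\ge1$,*

$$\frac{\rho T}{4(N+1)}-1-\kappa^2\ \le\ \frac{V_T^{\rm sec}(N)}{\kappa^2\Delta}\ \le\ \rho T+2+\kappa^2.\tag{17}$$

*For fixed $K,N,\kappa$, the lower bound holds for quadratic games of dimension $O(\log(2T))$.*

**(ii)** *Even if the games are restricted to be scalar and quadratic, the minimax loss is at least $cT$ for all large $T$, where $c=c(K,N,\kappa,\Delta)>0$.*

*Proof.* The upper bound follows from (10b) and (12). For the lower bounds, we use the games (14) and write $d=\theta K$.

Define the *null run* as the behavior of Team 1 when all its observations equal zero. This run depends only on the private randomness of Team 1. It determines centroids $\bar x_i^\circ$ and a watched set $S^\circ$ with $|S^\circ|\le N$.

Fix an integer $D$ with $N\le D<d$, so that $G>0$. Team 2 draws $D$ decoys uniformly at random. The event $\mathcal E$ that they include $S^\circ$ has probability at least

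$$P=\binom DN\Big/\binom KN.$$

*Step 1: an ambush with a retreat.* Let $M=\lceil16(C_0/G)\log(8T)\rceil$. Draw $v\in\mathbb R^M$ with coordinates of equal magnitude and independent uniform signs. Team 2 plays the ambush until it first sees $f_v(\bar x_i)<7G/8$. Afterwards, all its agents play $y^\star$.

Every iteration has nonnegative excess loss, except possibly the one that triggers the retreat. By (16), $R_T\ge-C_0$ always.

For a fixed $x$, the inequality $f_v(x)<7G/8$ implies

$$w^{\mathsf T}x>G/8+\|x\|^2/2\ge\tfrac12\sqrt G\,\|x\|.$$

By Hoeffding's inequality, this event has probability at most $\exp(-MG/(8\|w\|^2))\le1/(8T)$. The null run and $\mathcal E$ are independent of $v$. Thus, with probability at least $7P/8$, the event $\mathcal E$ occurs and $f_v(\bar x_i^\circ)\ge7G/8$ for all $i\le T$.

In that case, induction on $i$ shows that Team 1 follows the null run and Team 2 never retreats. Consequently,

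$$\mathbb ER_T\ge\tfrac{49}{64}PGT-C_0.\tag{18}$$

This bound holds on average over $v$, and hence for some $v$.

*Step 2: the number of decoys.* Set $h=d-N$, $q=N/(N+1)$, $n=\lfloor qh\rfloor$, and $D=N+n<d$. Then

$$\frac{\kappa^2\Delta\rho}{PG}=F(h):=\frac{\prod_{k=0}^N(h+k)}{(h-n)\prod_{k=1}^N(n+k)}.$$

For fixed $n$, the numerator is a polynomial in $h-n$ with nonnegative coefficients, so $F$ is convex on $h>n$. Since $n/q\le h\le(n+1)/q$, it suffices to bound $F$ at these two endpoints.

- At $h=n/q$ with $n\ge1$, we have $h/(h-n)=N+1$ and $(h+k)/(n+k)\le1/q$ for $1\le k\le N$. If $n=0$, then $F(0^+)=1$.
- At $h=(n+1)/q$, we have $(N+1)(h-n)=h+N+1$, so $(h+N)/(h-n)\le N+1$. Also, $(h+k-1)/(n+k)\le1/q$ for $1\le k\le N$.

Hence $F(h)\le(N+1)q^{-N}\le e(N+1)$. Since $49/(64e)>1/4$, inequality (18) proves (i).

*Step 3: scalar games.* In one dimension, Team 1 can trigger a retreat by guessing the sign of $v$. Team 2 therefore bluffs first.

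Let $D=N$ and $v_0=\sqrt{2\Delta/(1+\kappa^2)}$. Let $C_1$ be the maximum of $\Psi(y)$ over $v=\pm v_0$ and $y\in\{0,\pm(1+\kappa^2)v_0\}$. Whenever Team 2 uses only these actions, the excess loss per iteration is at least $-C_1$. Set

$$B=\Big\lceil\Big(\frac{2C_0}{PG}\Big)^2\Big\rceil,\qquad\Lambda=1+\Big\lceil\frac{4C_1}{PG}\Big\rceil,\qquad t_j=\Lambda^{j-1}\lfloor T/\Lambda^B\rfloor .$$

For $T\ge\Lambda^B$, consider a reference run with $B$ phases of lengths $t_j$, which sum to at most $T$. In phase $j$, Team 2 plays the ambush for $s_jv_0$, where the $s_j$ are independent uniform signs. The decoys are the same in all phases. Let $X_j$ be the average of $\bar x_i$ over phase $j$, and define

$$g_j=\min\{f_{s_jv_0}(X_j),\,G+C_0\}.$$

By (16), $|g_j-G|\le C_0$. For fixed $X_j$, the average of $g_j$ over the two signs is also at least $G$. On $\mathcal E$, Team 1 follows the null run, which is independent of the signs. Therefore, $\mathbb E[1_{\mathcal E}g_j]\ge PG$.

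Let $m_j$ be the conditional mean of $g_j$ given everything that Team 2 has drawn or seen before phase $j$. The martingale differences $g_j-m_j$ have variance at most $C_0^2$. Hence

$$BPG\le\mathbb E\Big(\sum_jg_j\Big)_+\le\sum_j\mathbb E(m_j)_++C_0\sqrt B.$$

By the choice of $B$, some $j$ satisfies $\mathbb E(m_j)_+\ge PG/2$.

Now draw the true game $v=sv_0$ with a uniform sign $s$. Team 2 follows the reference run before phase $j$, using signs independent of $s$. If $m_j>0$, it plays phase $j$ with $s_j=s$. At all remaining iterations, it plays $y^\star$. Until it switches to $y^\star$, play has the law of the reference run, because $\nabla_xJ_v$ does not depend on $s$. By convexity of $f_v$,

$$\mathbb ER_T\ge t_j\,\mathbb E(m_j)_+-\frac{C_1t_j}{\Lambda-1}\ge\frac{PG}4\lfloor T/\Lambda^B\rfloor.$$

One of the two signs attains this bound, which proves (ii). □

**Corollary 1 (Number of links).** *Under Assumption 1, the minimax loss is $o(T)$ if and only if $N\ge\theta K$, for either kind of link. Moreover, fix $\kappa,\Delta$, and let $\varepsilon\to0$ with $K/\log(1/\varepsilon)\to\infty$. The least $N$ for which $\limsup_TV_T(N)/T\le\varepsilon$ is*

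$$N^{\rm pub}=(1+o(1))\,\theta K,\qquad N^{\rm sec}=(1+o(1))\frac{\log(1/\varepsilon)}{\log(1+\kappa^{-2})}.\tag{19}$$

*Proof.* The threshold and the public formula follow from (13) and (17). For $N=O(\log(1/\varepsilon))$, we have $N/K\to0$ and $(\theta-N/K)^N\le\rho\le\theta^N$. Both slopes in (17) then equal $\theta^N\varepsilon^{o(1)}$, which gives the secret formula. □

Algorithm 1 uses exact best responses. We now replace them by stochastic diffusion steps.

**Assumption 2 (Network and gradient noise).** We have $J=\sum_kp_kJ_k$, where each $\nabla_xJ_k$ is $L$-Lipschitz in $(x,y)$. The combination matrix $A$ of Team 1 is primitive and left-stochastic, with $Ap=p$. Given the past, the gradient noise at a query point $(x,y)$ has zero mean and second moment at most $\beta^2(\|x\|^2+\|y\|^2)+\sigma^2$. The data samples are independent of the link draws. □

Divide time into blocks of $H$ iterations, and apply (5) or (6) once per block, with horizon $T/H$. In (3), use the average of $y_{\ell,i}$ over the block. These averages are relayed through Team 1, so all agents know the new estimate $y'_n$ after the first $K_1$ iterations of block $n$. At that point, they all switch to it. Starting from zero, the agents play the iterates of the adapt-then-combine recursion of CD,

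$$x_{k,i}=\sum_{k'}A_{k'k}\Big[x_{k',i-1}-\mu\widehat{\nabla_xJ}_{k'}(x_{k',i-1},y')\Big],\tag{20}$$

where $y'$ is the estimate currently in use, initially zero.

**Theorem 3 (Stochastic diffusion).** *Let Assumptions 1–2 hold. Fix $\bar\theta\in(\theta,1)$, and take $d=\bar\theta K$ and $\alpha=(\theta+\bar\theta)/2$. Set $\lambda=(1-N/d)_+$ for rule (5), and $\lambda=\rho_N(d)$ for rule (6) with $N<d$. There are positive constants $c,C,\eta,\mu_0$, independent of $\mu$, $T$, $N$, and the strategy of Team 2, with the following property. If $\mu\le\mu_0$, $H=\lceil\eta/\mu\rceil$, and $H$ divides $T$, then*

$$\frac{\mathbb ER_T}T+\frac cT\sum_{i=1}^T\sum_kp_k\,\mathbb E\|x_{k,i}-x^\star\|^2\le\frac{\bar\theta\Delta}{1-\bar\theta}\,\lambda+C\Big(\mu+\frac1{\mu T}\Big).\tag{21}$$

*Proof.* Until $\eta$ is fixed at the end, the generic constant $C$ does not depend on it.

*Step 1: tracking a fixed estimate.* We use the centroid decomposition that is standard for diffusion [13]. Let $\check X_i$ stack the vectors $x_{k,i}-\bar x_i$. Choose a norm $\|\cdot\|_*$ in which $(A^{\mathsf T}-\mathbb 1p^{\mathsf T})\otimes I$ has operator norm at most $\zeta\in(0,1)$. For the estimate $y'$ in use, define

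$$U_i=\|\bar x_i-b(y')\|^2+\|\check X_i\|_*^2,\qquad\Gamma=1+\|y'-y^\star\|^2.$$

The stochastic gradients and their noise have conditional second moments at most $C(U_{i-1}+\Gamma)$. For $\mu\le1/L$, an exact gradient step on $J(\cdot,y')$ contracts by $1-\mu\nu_1$. The conditional mean of the centroid update differs from this step by at most $C\mu\|\check X_{i-1}\|_*$. Conditionally on the past, Young's inequality gives

$$\mathbb E\|\bar x_i-b(y')\|^2\le(1-\mu\nu_1)\|\bar x_{i-1}-b(y')\|^2+C\mu\|\check X_{i-1}\|_*^2+C\mu^2(U_{i-1}+\Gamma),$$

$$\mathbb E\|\check X_i\|_*^2\le\zeta\|\check X_{i-1}\|_*^2+C\mu^2(U_{i-1}+\Gamma).$$

Adding these inequalities, we obtain for small $\mu$

$$\mathbb EU_i\le(1-\mu\nu_1/2)\,\mathbb EU_{i-1}+C\mu^2\,\mathbb E\Gamma.\tag{22}$$

*Step 2: changing the estimate.* Let $B=T/H$ and $W=\sum_{n=1}^B\mathbb E\|y'_n-y^\star\|^2$. Let $u_n$ be the value of $\mathbb EU$, measured relative to $y'_n$, at the switch to $y'_n$. Write $\Gamma_n$ for the corresponding $\Gamma$. Take $\eta\ge1$ large enough that $(1-\mu\nu_1/2)^H\le1/4$. Then $u_1\le C$, and (22) and the Lipschitz property of $b$ give

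$$u_{n+1}\le u_n/2+C\mu\,\mathbb E\Gamma_n+C\,\mathbb E\|y'_{n+1}-y'_n\|^2.$$

Thus $\sum_{n\le B}u_n\le C(1+\mu B+W)$.

By (22), the sum of $\mathbb EU_i$ between the $n$th switch and the next is at most $Cu_n/\mu+C\mu H\,\mathbb E\Gamma_n$. The first $K_1$ iterations of each block use the previous estimate. Accounting for them costs a factor of two and a total of $C(1+W)$. Let $n(i)$ be the block containing $i$. Since $B\le\mu T$ and $1/\mu\le H/\eta$, we conclude that

$$Z:=\sum_{i,k}p_k\,\mathbb E\|x_{k,i}-b(y'_{n(i)})\|^2\le C\Big[\frac1\mu+\mu T+\Big(\frac1\eta+\mu\Big)HW\Big].\tag{23}$$

*Step 3: absorbing the tracking error.* Since $\alpha>\theta$, we have $\gamma>0$ in Lemma 1. By smoothness, the bound $\|\nabla_xJ(b(y'),y)\|\le\delta\|y-y'\|$, and Young's inequality,

$$J(x,y)\le J(b(y'),y)+\tfrac\gamma2\|y-y'\|^2+C\|x-b(y')\|^2.$$

Since $\alpha<\bar\theta$, replacing $\Psi(z)/\alpha$ by $\Psi(z)/\bar\theta$ in (9) leaves an additional negative multiple of $\Psi(z)$. Using (8) and $\|y'-y^\star\|\le\|z-y^\star\|+\|y-y'\|$, we find $c_1>0$ such that

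$$J(x,y)-J^\star\le\frac\alpha{1-\alpha}\Big[\Psi(y')-\frac{\Psi(z)}{\bar\theta}\Big]-2c_1\|y'-y^\star\|^2+C\|x-b(y')\|^2.$$

Average over agents, sum over time, and apply Jensen's inequality to $\Psi(z)$ within each block. This gives

$$\mathbb ER_T\le\frac{\alpha H}{1-\alpha}\,\mathbb EQ_B-2c_1HW+CZ.$$

Moreover, $\sum_{i,k}p_k\mathbb E\|x_{k,i}-x^\star\|^2\le2Z+2(\delta/\nu_1)^2HW$. Add $c$ times this inequality, where $2c(\delta/\nu_1)^2=c_1$, and insert (23). For large $\eta$ and small $\mu_0$, the coefficient of $HW$ is nonpositive.

Lemma 2 applies with $\omega$ containing the data samples and the randomness of Team 2. It gives $H\,\mathbb EQ_B\le\Delta\lambda T+CH$, and (21) follows. □

When $N>\theta K$, we can choose $\bar\theta$ so that $\lambda=0$. For $T\ge\mu^{-2}$, the average excess loss is then $O(\mu)$ against every opponent. The time-averaged MSD of Team 1 is also $O(\mu)$ against every opponent that earns at least the value of the game in expectation. Since $\rho_N(d)\le\bar\theta^N$, the same conclusions hold with $O(\log(1/\mu))$ secret links and a known horizon.

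## 4. A QUADRATIC EXAMPLE

Consider (14) with $\kappa=1/2$, so that $\theta=1/5$. Let teammates share the same risk, and let gradients be exact. With equal step-sizes, the left-hand side of condition (7) in [1] equals $3$. This game therefore lies within the stability regime of [1].

Suppose that Team 1 runs CD through a single link, and that the watched opponent holds a constant action $u$. The estimates of Team 1 converge to $u$, and its actions converge to $\kappa u$. If the other opponents best respond to $\kappa u$, the excess loss per iteration converges to

$$\Big(1-\frac1K\Big)\kappa^2\Psi(u)-\frac{\Psi(u)}K=\frac14\Big(1-\frac5K\Big)\Psi(u).$$

For $K\ge6$, Team 2 can make this quantity arbitrarily large by its choice of $u$.

Table 1 shows what the best algorithm can guarantee when $K=100$. Its entries are evaluated from Theorems 1 and 2.

| $N$ | Public links (exact) | Secret links (lower bound) | Secret links (upper bound) |
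|---|---|---|---|
| 1 | 0.95 | $2.3\times10^{-2}$ | $1.9\times10^{-1}$ |
| 2 | 0.90 | $2.8\times10^{-3}$ | $3.5\times10^{-2}$ |
| 5 | 0.75 | $6.4\times10^{-6}$ | $1.6\times10^{-4}$ |
| 10 | 0.50 | $1.2\times10^{-10}$ | $5.4\times10^{-9}$ |
| 20 | 0 | 0 | 0 |

**Table 1.** Long-run minimax excess loss per iteration, in units of $\kappa^2\Delta$, for $\kappa=1/2$ and $K=100$.

## 5. CONCLUSION

One cross-team link suffices for two compliant networks to learn an equilibrium. In strongly convex–strongly concave zero-sum games, a team that relies on its own gradients must instead watch a fraction $\kappa^2/(1+\kappa^2)$ of its opponents to secure the value against arbitrary play. For large teams, the same constant is the exponential rate at which secret links reduce the loss. We have not closed the factor $4(N+1)$ in (17), determined the exponent in a fixed dimension, or treated general-sum games.
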